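# On the Tractability of Random $k$-SAT with a Known Hierarchy of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community structure is often proposed as a reason why SAT instances are easy in practice, but the theorems about it have mostly been hardness results. We prove a positive result. Uniform random $k$-SAT has solutions up to clause density about $2^k\ln 2$, while known polynomial-time algorithms stop near $2^k\ln k/k$. We study a nested version of the community attachment model, with a fixed number of levels and with each community split into at least $k$ equal parts. Suppose that $k$ is large, that the hierarchy is given, and that each level has density at most a small constant times $2^k/k$. We show that a polynomial-time algorithm then finds a satisfying assignment with high probability at every total density up to $(1-\epsilon)2^k\ln 2$. This is asymptotically optimal, and $O(k)$ levels suffice to reach it. Above the threshold, under the same conditions, the algorithm is nearly optimal for MAX-SAT. In contrast, reaching the threshold with $o(k/\log k)$ levels would break the algorithmic barrier for uniform random $k$-SAT.

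## 1 Introduction

SAT solvers handle industrial formulas far larger than the random formulas that defeat them, and much work has gone into identifying the structural feature responsible. A leading candidate is *community structure*: the variables fall into groups, and most clauses stay inside one group. Industrial benchmarks have this structure [5], and it correlates with solver running time [18]. Giráldez-Cru and Levy [11] built it into a distribution on formulas, the *community attachment* model. The satisfiability of related models is studied in [6].

Mull, Fremont and Seshia [17] put this explanation to a theoretical test. They showed that SAT remains NP-hard on highly modular formulas. They also showed that unsatisfiable community attachment formulas with $O(n)$ clauses and $O(n^a)$ communities, $a<1/10$, need exponentially long resolution refutations. They suggested looking for a finer notion of structure. Li et al. [15] later proposed *hierarchical* community structure, in which communities split recursively, and found that it distinguishes industrial instances from random ones. They proved that suitable bounds on its parameters exclude large expanders, but left open any upper bound on solving time. So the basic question remains: *can community structure by itself make hard formulas easy?*

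The search problem for random $k$-SAT is a natural place to ask this. Solutions exist up to density $(1-o_k(1))2^k\ln 2$ [4], but the best known polynomial-time algorithm reaches only $(1-o_k(1))2^k\ln k/k$ [10]. At about that density the solution space shatters [1], and a constant factor higher there are lower bounds for local and low-degree algorithms [7]. We keep the number of clauses and their uniformly random signs, and change only where the clauses are placed. All our communities have size linear in $n$, so none can be searched exhaustively.

The closest earlier work concerns *spatial coupling*, in which random formulas are arranged along a chain. Hassani, Macris and Urbanke [13] suggested that this should help algorithms. Achlioptas, Hassani, Macris and Urbanke [2] proved that it helps unit clause propagation, which reaches density about $2^{k-1}$ for large $k$ (see also [12]). We borrow from that work the idea of sweeping through the variables so that clauses become short at a steady rate. The chain, however, has underconstrained variables at its ends. In a hierarchy of communities all variables play the same role, and there is no such boundary.

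In this paper we:

- Define a hierarchical community attachment model with a fixed number of levels and branching factor at least $k$ (Section 2.2).
- Show that its formulas are unsatisfiable above density $2^k\ln 2$, that they are exponentially hard to refute by resolution, and that solving them is at least as hard as solving uniform formulas at any density below that of the densest level (Section 3).
- Prove our main result, Theorem 4. For large $k$, with the hierarchy given and each level of density at most $\eta(\epsilon)2^k/k$, a satisfying assignment can be found in polynomial time with high probability up to total density $(1-\epsilon)2^k\ln 2$ (Section 4).
- Prove under the same kind of assumptions that at density $\alpha2^k$, for any fixed $\alpha>\ln2$, the algorithm comes within $\epsilon n$ clauses of the MAX-SAT optimum (Theorem 5).

Thus a deep hierarchy asymptotically closes the gap between the existence of solutions and our ability to find them. Section 2 gives background, and Section 5 discusses what the results do and do not say about solvers.

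## 2 Background

### 2.1 Random SAT Instances

The variables are $1,\dots,n$. A *$k$-clause* is a disjunction of literals on $k$ distinct variables. A formula from $F_k(n,m)$ consists of $m$ independent uniformly random $k$-clauses. We always take $m=\lfloor rn\rfloor$ and call $r>0$ the *density*.

All parameters other than $n$ are fixed. Algorithms are randomized and may depend on these parameters. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Within proofs, $O(\cdot)$ and $o(\cdot)$ refer to this limit.

We use one result from proof complexity. Chvátal and Szemerédi [9] proved that for fixed $k\ge3$ and $r\ge 0.7\cdot2^k$, w.h.p. every resolution refutation of a formula from $F_k(n,m)$ has length $2^{\Omega(n)}$.

### 2.2 Hierarchical Community Structure

Fix integers $L\geq1$ and $c\ge k$, and let $c^L$ divide $n$. For $0\le\ell\le L$, split the variables into $c^\ell$ consecutive intervals of length $N_\ell=n/c^\ell$, called *$\ell$-blocks*. We write $B_\ell(v)$ for the $\ell$-block containing $v$. The blocks with $\ell<L$ are the communities. The $L$-blocks are used only for bookkeeping. We call them *cells* and write $s=N_L$ for their size.

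**Definition 1 (Hierarchical Community Attachment Model).** Let $\vec p=(p_0,\dots,p_{L-1})$ be a probability vector. A formula from $\widehat F_k(n,m,c,\vec p)$ has $m$ independent clauses. Each is generated by choosing a *level* $\ell$ with probability $p_\ell$, then a uniformly random $\ell$-block, and then a uniformly random $k$-clause on that block. The *density of level $\ell$* is $rp_\ell$.

For $L=1$ this is $F_k(n,m)$. For $L=2$ it is, up to renaming variables, the variant $\widetilde F_k$ of the community attachment model studied in [17], in which any clause not inside a community counts as a bridge clause. The partition into $1$-blocks shows that the weighted modularity is w.h.p. at least $1-p_0-1/c-o(1)$.

Since communities are intervals, an algorithm knows the hierarchy. The hierarchy is independent of the signs of the literals, and no solution is planted.

### 2.3 Tools

We write $H$ for entropy in nats, and $H(q)$ for the entropy of a bit with mean $q$. Let
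$$h(b)=1-b+b\ln b,$$
which decreases from $h(0)=1$ to $h(1)=0$. The Chernoff bound says that a binomial variable with mean $\mu$ is at most $b\mu$ with probability at most $e^{-\mu h(b)}$.

If $f$ is a unimodal probability density bounded by $1$, then comparing each term but the largest with an adjacent integral gives
$$\sum_{i\in\mathbb Z} a\,f(x+ia)\le 1+a\qquad(a>0).\tag{1}$$

The following is immediate from Doob's maximal inequality.

**Lemma 1.** *Consider $O(n)$ adapted random variables whose conditional second moments are at most $\log^{O(1)}n$. W.h.p. every partial sum is within $n^{2/3}$ of the corresponding sum of conditional means.*

## 3 Average-Case Hardness

We first record what a hierarchy cannot do. It does not create solutions beyond the usual bound, and it does not give short refutations.

**Theorem 1.** *Let $k\ge3$ and $r=\alpha2^k$, and draw $\varphi$ from $\widehat F_k(n,m,c,\vec p)$.*

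*(a) If $b\in[0,1)$ and $\alpha h(b)>\ln2$, then w.h.p. every assignment violates more than $b\alpha n$ clauses. In particular, $\varphi$ is w.h.p. unsatisfiable if $r>2^k\ln2$.*

*(b) W.h.p. every resolution refutation of $\varphi$ has length $2^{\Omega(n)}$.*

*Proof.* A fixed assignment violates each clause independently with probability $2^{-k}$. Part (a) follows from the Chernoff bound and a union bound over assignments.

For (b) we use the subformula argument of [17]. The probability of any clause in Definition 1 is at most a constant times its uniform probability. By rejection sampling, $\varphi$ is w.h.p. a subformula of a uniform formula of large constant density. A refutation of $\varphi$ also refutes that formula, so [9] applies. ∎

Next, no single level may be too dense.

**Theorem 2.** *Suppose a polynomial-time algorithm finds a satisfying assignment of $\widehat F_k(n,\lfloor rn\rfloor,c,\vec p)$ w.h.p. Then for every $r'<r\max_\ell p_\ell$, some polynomial-time algorithm does so for $F_k(N,\lfloor r'N\rfloor)$, where $N$ ranges over multiples of $c^L$.*

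*Proof.* Let $\ell$ maximize $p_\ell$, and generate a hierarchical formula on $n=c^\ell N$ variables. W.h.p. at least $r'N$ clauses of level $\ell$ choose the first $\ell$-block. Replace the first $\lfloor r'N\rfloor$ of them by the given uniform formula. This does not change the distribution, and a solution of the resulting formula satisfies the given one. ∎

Since $\max_\ell p_\ell\ge1/L$, a hierarchy with $L$ levels can raise the tractable density by a factor of at most $L$. The lower bounds of Bresler and Huang [7] apply to uniform formulas above density about $4.911\cdot2^k\ln k/k$. If that barrier holds for all efficient algorithms, then the flat case $L=2$ is intractable beyond $O(2^k\log k/k)$, and reaching density of order $2^k$ requires $\Omega(k/\log k)$ levels.

## 4 Average-Case Tractability

We now show that $O(k)$ levels are enough. The idea is to treat entropy as a budget. Each variable starts with $\ln2$ nats, and satisfying a random clause should cost about $2^{-k}$ nats on average.

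Suppose we assign the variables in increasing order. A clause needs attention only when it is unsatisfied and has few variables left, which typically happens in the last $O(1/k)$ fraction of its community. In the uniform model the whole cost therefore falls on $O(n/k)$ variables. In a hierarchy, each level charges the ends of its own communities. A typical variable is near an end at a $1/k$ fraction of the levels, so it pays only the average cost.

The proof has five parts.

1. Pass to a model with independent clause multiplicities (Section 4.1).
2. Give a rule that satisfies a short clause at almost the ideal cost (Section 4.2).
3. Protect the atypical variables that are near an end at too many levels (Section 4.3).
4. Define the algorithm and show that it reaches every clause in time (Sections 4.4 and 4.5).
5. Show that no cell exhausts its entropy (Sections 4.6 and 4.7).

Attending to clauses only when they become short goes back to Chao and Franco [8]. Choosing bits successively and accounting for them by the chain rule is familiar from lossy source coding [14].

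### 4.1 Passing to a Poisson Formula

**Definition 2.** A *potential clause of level $\ell$* is a $k$-clause on an $\ell$-block, marked with $\ell$. The *Poisson formula with loads $\alpha_0,\dots,\alpha_{L-1}$* contains an independent Poisson number of copies of each potential clause. At level $\ell$ the mean is $\rho_\ell=\alpha_\ell N_\ell/\binom{N_\ell}{k}$.

**Lemma 2.** *Suppose $\alpha_\ell\ge(1+\epsilon)rp_\ell2^{-k}$ for all $\ell$ and some fixed $\epsilon>0$. From a formula drawn from $\widehat F_k(n,m,c,\vec p)$ we can produce in polynomial time a Poisson formula with these loads that contains it w.h.p.*

*Proof.* Draw $M$ from the Poisson distribution with mean $(1+\epsilon)m$, so that $M\ge m$ w.h.p. Truncate the formula, or extend it with independent clauses, to length $M$.

The multiplicities are now independent and Poisson. That of a clause $C$ has mean at most $\Lambda(C)$, the sum of $\rho_\ell$ over the levels at which $C$ lies in one block. Add independent copies to raise the mean to $\Lambda(C)$. Mark each copy with one of these levels, choosing $\ell$ with probability $\rho_\ell/\Lambda(C)$. ∎

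Here and below, sampling is done to exponentially small error, which we ignore.

Until Section 4.8, fix $\alpha>0$ and a rational $b\in[0,1)$ with $\alpha h(b)<\ln2$. A reader interested only in exact satisfiability may take $b=0$. Put
$$\delta=(\ln2-\alpha h(b))/10 .$$
Choose the following in order:

- a rational $\theta\in(0,1/2)$ with $H(\theta)\le\delta$;
- an integer $J\geq4$ such that $\gamma=(1-\theta)^{J-3}$ is at most $\min\{1/4,\ \delta/(2\alpha)\}$;
- a finite set $G\subset[\theta,1-\theta]$ of rationals containing $\theta$, $1/2$ and $1-\theta$, such that $H$ varies by at most $\gamma2^{-J}/J$ between consecutive points.

The letter $K$ denotes a constant depending only on these choices. Its value may change from line to line.

We next take $\xi>0$ sufficiently small, then $\beta>0$ sufficiently small in terms of $\xi$, and then $k$ sufficiently large. None of these choices depends on $c$ or $L$. We put $\eta=\beta^4$ and assume that the input is a Poisson formula with
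$$\sum_\ell\alpha_\ell\le\alpha\qquad\text{and}\qquad k\alpha_\ell\le\eta\ \text{ for all }\ell.\tag{2}$$

### 4.2 Satisfying One Clause Cheaply

A clause on $j$ variables forbids one pattern $\sigma\in\{0,1\}^j$. We want to move probability away from $\sigma$ while losing little entropy. We also want the change to average out exactly when $\sigma$ is random, which plain conditioning does not achieve.

**Lemma 3.** *Let $\mu$ be a distribution on $\{0,1\}^j$ whose atoms all lie in $(0,\gamma]$, and let $b'\in[0,1)$. There are distributions $\nu_\sigma$, for $\sigma\in\{0,1\}^j$, with $\nu_\sigma(\sigma)=b'\mu(\sigma)$ and the following property. If $\Sigma$ is uniform and $X$ is drawn from $\nu_\Sigma$, then $X$ has distribution $\mu$ and*
$$H(X)-H(X\mid\Sigma)\le2^{-j}\bigl(h(b')+\gamma\bigr).$$

*Proof.* Divide a circle of circumference $1$ into arcs of lengths $\mu(x)$. Take a uniform point of the arc of $x$ and rotate it by a uniform amount in $[1/4,3/4]$. Let $P(x,\sigma)$ be the probability that it lands in the arc of $\sigma$. Since $\gamma\le1/4$,
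$$P(x,x)=0,\qquad P(x,\sigma)\le2\gamma,\qquad\sum_x\mu(x)P(x,\sigma)=\mu(\sigma).$$
Let $g(x,x)=b'$, and let $g(x,\sigma)=1+(1-b')P(x,\sigma)$ for $x\ne\sigma$. Define $\nu_\sigma(x)=\mu(x)g(x,\sigma)$. Then $\sum_x\nu_\sigma(x)=1$. Also $\sum_\sigma g(x,\sigma)=2^j$, so $X$ has distribution $\mu$.

For $0\le a\le2\gamma$ we have $(1+a)\ln(1+a)\le a+a^2/2\le(1+\gamma)a$. Therefore
$$H(X)-H(X\mid\Sigma)=2^{-j}\sum_x\mu(x)\sum_\sigma g(x,\sigma)\ln g(x,\sigma)\le2^{-j}\bigl(b'\ln b'+(1-b')(1+\gamma)\bigr).\qquad∎$$

We apply the lemma only to products of between $J-3$ and $J$ bits with means in $G$. Their atoms are at most $\gamma$, and only finitely many such products exist.

### 4.3 Balancing the Levels

Group the levels into consecutive intervals called *epochs*, ending an epoch as soon as its total load reaches $\xi$. There are at most $\alpha/\xi+1$ epochs, and each epoch $I$ has load $\alpha_I=\sum_{\ell\in I}\alpha_\ell\le2\xi$. The last level of each epoch is a *separator*, and the other levels are *ordinary*.

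For an ordinary level $\ell$, we measure the distance from $v$ to the end of its community by
$$z_\ell(v)=\frac{k}{N_\ell}\,\bigl|\{w\in B_\ell(v): w>\max B_{\ell+2}(v)\}\bigr|.$$
For a separator we put $z_\ell(v)=0$. The cost of a level will be expressed through the functions
$$\phi_{u,i}(z)=u\,e^{-uz}(uz)^i/i!\qquad(z\ge0).$$
For $0<u\le1$, each is a unimodal probability density bounded by $1$. The *test functions* are those with $0\le i<J$ and with $u$ equal to $\delta/4$ or to a multiple of $\xi$ in $(0,1]$.

**Definition 3.** A variable $v$ is *overloaded* at an ordinary level $\ell$ of epoch $I$ if some test function $\phi$ satisfies
$$\sum_{\ell'\in I\text{ ordinary},\ \ell'\ge\ell}k\alpha_{\ell'}\,\phi(z_{\ell'}(v))>\alpha_I+\xi^2.$$
No variable is overloaded at a separator.

The sum involves only level $\ell$ and deeper levels. This makes overloaded variables rare inside every community, including the last one.

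**Lemma 4.** *Let $I=\{\ell_0,\dots,\ell_1-1\}$ be an epoch.*

*(a) For $\ell\in I$, both $z_\ell(v)$ and whether $v$ is overloaded at $\ell$ depend only on $B_{\ell_1}(v)$.*

*(b) For every $v$ and every test function $\phi$, the sum of $k\alpha_\ell\phi(z_\ell(v))$ over the ordinary $\ell\in I$ at which $v$ is not overloaded is at most $\alpha_I+\xi^2$.*

*(c) For ordinary $\ell\in I$, at most a $\beta^2$ fraction of any $(\ell+2)$-block is overloaded at $\ell$.*

*Proof.* Part (a) holds because ordinary levels satisfy $\ell+2\le\ell_1$. For (b), apply Definition 3 at the first ordinary level of $I$ where $v$ is not overloaded.

For (c), let $v$ be uniform in the block, fix $\phi$, and put $Y_{\ell'}=k\alpha_{\ell'}\phi(z_{\ell'}(v))\in[0,\eta]$. The terms with $\ell'\in\{\ell,\ell+1\}$ contribute at most $2\eta$.

For $\ell'\ge\ell+2$, the value $z_{\ell'}(v)$ is uniform on the multiples of $k/c^2$ in $[0,k)$. So (1) gives $\mathbb E\,Y_{\ell'}\le(1+1/k)\alpha_{\ell'}$. This value depends only on the two branching choices that follow level $\ell'$, so terms at nonadjacent levels are independent. The sum of these terms thus has mean at most $\alpha_I+2\xi/k$ and variance at most $3\eta\sum\mathbb E\,Y_{\ell'}\le12\eta\xi$.

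We may assume $2\eta+2\xi/k\le\xi^2/2$. By Chebyshev's inequality, $\phi$ witnesses overloading with probability at most $48\eta/\xi^3$. There are at most $J(1+1/\xi)$ test functions and $\eta=\beta^4$, so the total is at most $\beta^2$. ∎

By (a), we may speak of $z_\ell(D)$ for a cell $D$, and of $D$ being overloaded.

### 4.4 Defining the Algorithm

**Variables.** At any time, each variable is *assigned* a value, *free* with a *bias* in $G$, or *waiting*. Initially all variables are free with bias $1/2$. A *pointer* $t$ moves from $0$ to $n$, and all variables before it are assigned.

While $t=0$, the algorithm *shields* each variable at the levels where it is overloaded. A variable is *available* at level $\ell$ if it is free and not shielded at $\ell$.

A *ticket* consists of variables $v_1<\dots<v_J$ and a distribution $\nu$ on their values. Each $v_j$ with $j\ge2$ waits for its *predecessors* $v_1,\dots,v_{j-1}$. A waiting variable is *ripe* once its predecessors are all assigned.

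**Finding clauses.** A potential clause is *short* if it has no true literal and at least one of the following holds:

- it has at most $J$ unassigned variables;
- it has at most $J-1$ variables available at its level.

A *step* is the event that one variable, called the *trigger*, is assigned, starts waiting, or is shielded. After each step we examine every potential clause that has just changed from not short to short. If it is short for the first time, we take its copies in the input. Otherwise we take a fresh Poisson number of copies, with mean $\rho_\ell$ at level $\ell$. These extra copies serve only to keep the analysis symmetric. All the copies taken are said to be *found*, and they join a queue in random order.

The *active set* of a found clause consists of its available variables at that moment. The clause was not short before the step, so this set has size $J$ or $J-1$. We call the clause *full* or *deficient* accordingly.

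A full clause of level $\ell$ is *regular* if:

- $\ell$ is ordinary;
- the pointer lies in the clause's $\ell$-block; and
- the pointer and the $J$ active variables lie in $J+1$ different $(\ell+2)$-blocks.

All other found clauses are *irregular*.

**Algorithm 1.** When Lemma 3 is applied below to some free variables of a clause, $\mu$ is the product distribution given by their biases, and $\sigma$ is the pattern that falsifies their literals.

```
Main:
  t ← 0
  for v = 1, ..., n:
      shield v at the levels where it is overloaded; Drain
  for t = 1, ..., n:
      if t is free:
          assign t at random according to its bias; Drain
      while some variable w is ripe:
          q ← probability that w = 1 under its ticket,
              given the values of its predecessors
          Set(w, q); Drain                        ("release" w)

Set(v, q):
  if q < θ or q > 1−θ:
      assign v the value 1 with probability q, and 0 otherwise
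  else:
      make v free; its bias is q, rounded at random to an
      adjacent point of G so that the mean is q

Drain:
  while the queue is not empty:
      remove its first clause C, with active set v_1 < ... < v_j
      if C is regular and its active set is disjoint from those of
         all other clauses found so far in this round:
          ν ← ν_σ from Lemma 3 on v_1, ..., v_J, with b' = b
          open a ticket with these variables and distribution ν
          make v_2, ..., v_J waiting, one at a time
          Set(v_1, probability that v_1 = 1 under ν)
      else:
          A' ← those of v_2, ..., v_j that are still free
          if |A'| < J−3: abort
          draw values for A' from ν_σ with b' = 0
          assign these values one at a time
```

A *round* is one shielding, assignment or release in Main, together with the call to Drain that follows it. A *move* is one such operation of Main, or the processing of one clause in Drain.

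The pointer advances only when no variable is ripe. Hence the variable it arrives at is not waiting, and every waiting variable has a predecessor that is at least $t$.

**Lemma 5.** *(a) Given the past, the numbers of copies found at a step are independent Poisson variables with means $\rho_\ell$. When a clause is processed, its signs on the active set are uniform and independent of everything the algorithm has used before.*

*(b) If the algorithm finishes, every violated input clause opened a ticket whose variables ended with the forbidden pattern $\sigma$. If $b=0$, no clause is violated.*

*Proof.* Each multiplicity in the input is read at most once, and the past determines which ones are read. This gives the first claim. Potential clauses that differ only in signs on the active set become short together, and the algorithm does not use these signs before processing the clause. This proves (a). From now on, "the past" excludes these signs until the clause is processed.

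A violated clause is short at the end and not at the start, so it was found and processed. The second branch of Drain would have satisfied it, so it opened a ticket.

If a ticket gives its next variable conditional probability $0$ or $1$, then Set assigns that variable accordingly at once. Otherwise both values are possible under the ticket. So the final values have positive probability under $\nu_\sigma$. If $b=0$, they differ from $\sigma$. ∎

### 4.5 Bounding the Number of Short Clauses

A regular clause *hits* all its active variables. An irregular clause hits all but the least one. A *repeat* is an occurrence of a variable in an active set after it has already occurred in another active set in the same round.

For the analysis, we stop the run at the first moment that one of the following conditions fails.

- **(G1)** Every cell lying entirely after the pointer has at least $2\delta s$ unassigned variables.
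- **(G2)** Every cell has at most $\beta^2s$ waiting variables.
- **(G3)** Every cell has received at most $s/\beta$ hits.
- **(G4)** No variable has been in more than $\log n$ active sets. No round has found more than $\log^2n$ clauses or has had more than one repeat.

The lemmas below concern the stopped run, including its last moment. We will show that w.h.p. it never stops early.

A variable with $i$ hits triggers at most $i+2$ steps. So by (G3) there are $O(n)$ steps, moves and rounds. An active variable of a queued clause can change only when another clause of the same round, also having it as an active variable, is processed. So (G4) ensures that the algorithm does not abort.

**Lemma 6.** *Consider a step with trigger $v$ and a level $\ell$. Let $B=B_\ell(v)$ and $N=N_\ell$, and let $U$ be the number of variables of $B$ now unassigned. Put*
$$z=\frac kN|\{w\in B:w\ge t\}|,\qquad y=\frac{(k-J-1)U}{N}.$$

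*(a) Full clauses are found only if $v$ has just been assigned. In that case, each set of $J$ available variables in $B$ is the active set of a Poisson number of level-$\ell$ clauses, with mean*
$$\lambda=2^J\rho_\ell\binom{N-U-1}{k-J-1}\le2^Jk\alpha_\ell(k/N)^Je^{-y}.$$

*(b) For each set of $J-1$ variables, the corresponding mean is at most $K\beta^2k\alpha_\ell(k/N)^{J-1}e^{-3\delta z/4}$.*

*(c) The expected number of level-$\ell$ clauses found with a given active variable is at most $Kk\alpha_\ell(k/N)e^{-\delta z/2}$. For deficient clauses this holds with an extra factor $\beta^2$.*

*Proof.* A full clause is short because its number of unassigned variables has just dropped to $J$. It consists of $J$ active literals with arbitrary signs, the false literal of $v$, and $k-J-1$ other false literals. Conversely, every such potential clause has just become short. This gives the formula for $\lambda$. The bound follows because, for large $n$,
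$$\rho_\ell\,\frac{N^{k-J-1}}{(k-J-1)!}\le k\alpha_\ell(k/N)^J.\tag{3}$$

Let $W$ be the number of variables of $B$ that are unassigned but unavailable at level $\ell$. Since $s\le N/k$, condition (G1) gives $kU/N\ge2\delta(z-1)$, and so $y\ge\delta(z-1)$. Condition (G2) and Lemma 4(c) give $kW/N\le2\beta^2(z+1)$.

Before the step, a deficient clause had exactly $J$ available variables, including $v$, and at least $J+1$ unassigned ones. So it contains one of these $W$ variables other than $v$. Each of its remaining $k-J-1$ inactive literals is false or lies on one of the $W$ variables. The number of potential clauses with a given active set is therefore at most
$$2^J\cdot2W\cdot\frac{(N-U+2W)^{k-J-1}}{(k-J-1)!}.$$
By (3), the mean is at most $2^{J+1}Wk\alpha_\ell(k/N)^Je^{-y+2kW/N}$. This gives (b) when $4\beta^2\le\delta/8$.

For (c), sum over the other active variables. Each has at most $zN/k$ choices, and the powers of $z$ are absorbed by the exponential. ∎

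Fix a cell $D$ and a class of hits. At each step, take the maximum over $w\in D$ of the conditional expected number of such hits on $w$. The sum of these maxima over all steps is the *total rate* of the class on $D$.

**Lemma 7.** *On every cell, the total rate is at most:*

*(a) $K\eta$ for regular hits from one level;*

*(b) $K\xi$ for regular hits from one epoch, and $K$ for all regular hits;*

*(c) $K\beta$ for all irregular hits.*

*Proof.* Fix $\ell$, and let $B$ be the $\ell$-block containing $D$, of size $N$.

Before the pointer enters $B$ we have $z=k$, and all clauses found in $B$ at level $\ell$ are irregular. The block has at most $N$ assignments and $(2+1/\beta)N$ steps. By Lemma 6(c) these contribute at most $Kk^2\alpha_\ell e^{-\delta k/2}$. The sum over all levels is at most $K\beta$.

While the pointer is in $B$, level $\ell$ can hit $D$ only if $D$ is not overloaded at $\ell$ and $z\ge z_\ell(D)$. The steps with $i\le z<i+1$ have their triggers among the last $(i+1)N/k$ variables of $B$. So they include at most $(i+1)N/k$ assignments, and by (G3) they number at most $(i+2)(2+1/\beta)N/k$. Sum Lemma 6(c) over $i\ge\lfloor z_\ell(D)\rfloor$. Full clauses then contribute at most
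$$a_\ell=Kk\alpha_\ell e^{-\delta z_\ell(D)/4},$$
and deficient clauses contribute at most $\beta a_\ell$.

We have $a_\ell\le K\eta$, which gives (a). Lemma 4(b) with the test function $\phi_{\delta/4,0}$ gives (b).

For (c), the separators contribute at most $(\alpha/\xi+1)K\eta\le K\beta$, and deficient clauses at ordinary levels contribute at most $K\beta$.

It remains to consider full irregular clauses of an ordinary level, found while the pointer is in $B$. Suppose such a clause hits $w$. We claim that some active variable $w'\ne w$ shares its $(\ell+2)$-block with the pointer or with another active variable. This follows from irregularity unless the pair sharing a block is $w$ and the pointer. In that case the least active variable lies between them, and we take it as $w'$.

Once the other active variables are chosen, $w'$ has at most $JN/c^2\le JN/k^2$ choices. So for these hits, Lemma 6(c) holds with an extra factor $1/k$. Their total rate is at most $K/k\le K\beta$. ∎

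**Lemma 8.** *W.h.p. the run is not stopped by (G2), (G3) or (G4), and the total number of repeats is $o(n)$.*

*Proof.* By Lemma 1, w.h.p. the number of hits of each class on each cell is at most $s$ times the total rate, plus $o(n)$. This gives (G3).

For (G2), let $\tau(w)$ be the largest $\ell\le L$ with $t\in B_\ell(w)$. It is constant on each cell. Suppose $w$ is waiting in a ticket opened by a clause of level $\ell$. The pointer has entered $B_\ell(w)$ and has not passed $w$, so $\ell\le\tau(w)$. Some predecessor $v$ satisfies $t\le v<w$. It lies in $B_{\tau(w)}(w)$ but not in $B_{\ell+2}(w)$, so $\tau(w)\le\ell+1$. The waiting variables of a cell thus come from only two levels. By Lemma 7(a) there are at most $K\eta s+o(n)<\beta^2s$ of them.

For (G4), each step puts a given variable in a Poisson number of active sets with mean $O(1/n)$. The total exceeds $\log n$ with probability $n^{-\omega(1)}$.

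To bound the length of a round, give each variable $w$ the weight $2^{\tau(w)}$, or weight $1$ if $t=0$. These weights do not change during the round. Consider a step with trigger $v$.

- If $t\notin B_\ell(v)$, all variables of that block have the weight of $v$. Together, such levels produce at most $Kk^2e^{-\delta k/2}$ active variables in expectation.
- If $t\in B_\ell(v)$, the variables $w\ge t$ of that block have total weight at most
$$2^\ell zN_\ell/k+\sum_{i\ge1}2^{\ell+i}N_\ell/c^i\le2^\ell(z+4)N_\ell/k.$$
By Lemma 6(c), this level produces active variables of expected total weight at most $K\eta2^\ell$. The sum over $\ell\le\tau(v)$ is at most $K\eta2^{\tau(v)}$.

Let $\omega_i$ be the weight of the $i$th trigger of the round, and let $X_i$ be the total weight of the active sets found at that step. We have shown that $X_i$ has conditional mean at most $\omega_i/2$.

Every trigger after the first comes from its own occurrence in an earlier active set of the round. So if the round has more than $j$ steps, then $\sum_{i\le j}(X_i-\omega_i)\ge-2^L$. Each summand has conditional mean at most $-1/2$. It also has bounded exponential moments, since a step finds a Poisson number of clauses with mean $O(1)$. The probability of more than $j$ steps is therefore $O(e^{-\Omega(j)})$. Taking $j=\lceil\log^{3/2}n\rceil$, we see that a round finds more than $\log^2n$ clauses with probability $n^{-\omega(1)}$.

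Finally, let the clauses of each step arrive as a Poisson process during one unit of time. Let $S$ be the union of the active sets seen so far in the round. By Lemma 6, clauses with at least $i$ active variables in $S$ arrive at rate $O((|S|/n)^i)$, for $i=1,2$. Both $|S|$ and the duration of the round are $O(\log^2 n)$. So a round has at least $i$ repeats with probability at most $n^{-i}\log^{O(1)}n$. Summing over the $O(n)$ rounds proves both claims about repeats. ∎

### 4.6 Tracking the Biases

It remains to establish (G1). The *profile* $\pi_D$ of a cell $D$ is a vector indexed by $G\cup\{*\}$. Its entry $\pi_D(q)$ is the fraction of $D$ that is free with bias $q$, and $\pi_D(*)$ is the fraction that is assigned. We write $\mathbf e_q$ for unit vectors and use the $\ell^1$ norm.

For $\vec q\in G^J$, let $(\Sigma,X)$ be given by Lemma 3 with $b'=b$ and with $\mu$ the product distribution with means $\vec q$. Let $R_j(\vec q)$ be the distribution of the state in $G\cup\{*\}$ that Set produces from the random argument
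$$\Pr[X_j=1\mid\Sigma,X_1,\dots,X_{j-1}].$$

A *regular set* at a step is a possible active set $A=\{v_1<\dots<v_J\}$ of a regular clause. Let $\vec q_A=(q_{v_1},\dots,q_{v_J})$ be its current biases. The *drift* of $D$ at the step is
$$\Delta_D=\frac1s\sum_\ell\ \sum_{A\text{ regular at level }\ell}\lambda\sum_{j:\,v_j\in D}\bigl(R_j(\vec q_A)-\mathbf e_{q_{v_j}}\bigr),$$
where $\lambda$ is the mean from Lemma 6(a) for level $\ell$.

**Lemma 9.** *W.h.p., for every cell $D$ and at every time before the pointer enters $D$,*
$$\Bigl\|\pi_D-\mathbf e_{1/2}-\sum_{\text{earlier steps}}\Delta_D\Bigr\|\le K\beta.$$

*Proof.* Between moves, define a random complete assignment $Z$ as follows. Assigned variables keep their values. Free variables are drawn independently according to their biases. Waiting variables are drawn in increasing order, each from its ticket conditioned on its predecessors. As in the proof of Lemma 5(b), we never condition on an event of probability zero.

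The distribution of $Z$ is a martingale in the moves. Indeed:

- Shielding does not change it.
- Assigning a free variable according to its bias, or rounding a bias, preserves it on average.
- A ripe variable is already independent of the free variables under $Z$, with the probability passed to Set.
- Processing a clause replaces the product distribution $\mu$ on some free variables by $\nu_\sigma$, and leaves the rule for drawing every other variable unchanged. By Lemmas 5(a) and 3, the average of $\nu_\sigma$ is $\mu$.

For a free or assigned variable $w$, let $\pi_w$ be the unit vector of its state. For a waiting variable, let $\pi_w$ be the distribution of the state it would receive if it were released with its predecessors' values taken from $Z$. This is linear in the distribution of $Z$.

Consequently, for $w\in D$, a move changes $\pi_w$ by an amount with conditional mean zero, except in two cases.

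- If $w$ is the $j$th variable of a new ticket on $A$, the mean change is $R_j(\vec q_A)-\mathbf e_{q_w}$.
- If $w$ is assigned in the second branch of Drain, the change has norm at most $2$. By Lemmas 7(c) and 8, this happens at most $K\beta s+o(n)$ times in $D$.

A move can affect $\pi_w$ only if $w$ is reachable from one of the at most $J$ variables involved, by passing repeatedly from an earlier to a later variable of a ticket. Each such passage goes to a later cell. There are $O(1)$ cells, and each variable lies in at most $\log n$ tickets. So a move affects only $\log^{O(1)}n$ of the vectors $\pi_w$, and Lemma 1 applies to $\sum_{w\in D}\pi_w$.

This expresses $\sum_{w\in D}\pi_w$ as $s\,\mathbf e_{1/2}$ plus a sum over tickets, with error at most $K\beta s+o(n)$. Every regular clause opens a ticket, with the biases it had when found, unless it is involved in a repeat or is still queued. There are $o(n)$ such exceptions. A second application of Lemma 1 replaces the sum over regular clauses by $s\sum\Delta_D$.

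Finally, $\frac1s\sum_{w\in D}\pi_w$ is within $\beta^2+o(1)$ of $\pi_D$ by (G2). A single move changes $\pi_D$ and $\sum\Delta_D$ by $O(1/n)$, so the estimate also holds during moves. ∎

From now on we work on the events of Lemmas 8 and 9. The next lemma says that the cells charged by one epoch inside one community have nearly the same profile.

**Lemma 10.** *Let $I=\{\ell_0,\dots,\ell_1-1\}$ be an epoch and let $B$ be an $\ell_0$-block. Let $\pi$ be the profile of the first cell of $B$ just before the pointer enters $B$. Then every cell $D\subseteq B$ satisfies $\|\pi_D-\pi\|\le K\xi$ from that moment until the pointer enters $B_{\ell_1}(D)$.*

*Proof.* Before the pointer enters $B$, a regular set meeting $B$ has level $\ell<\ell_0$. Since $\ell_0-1$ is a separator, in fact $\ell\le\ell_0-2$. So $B$ lies inside one $(\ell+2)$-block, and the set has exactly one variable in $B$.

By Lemma 4(a), replacing this variable by any other free variable of $B$ gives another regular set. The value of $\lambda$ and the variable's position in the set stay the same. Hence at each such step $\Delta_D=\pi_DM$, for a matrix $M$ that is the same for all cells $D\subseteq B$. The rows of $M$ have norm at most $2a$, where $a$ is the expected number of regular hits on a free variable of $B$ at that step.

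By Lemma 7(b), the values $a_i$ over these steps sum to at most $K$. Let $d_i$ be the distance between the profiles of two cells of $B$ at step $i$. Lemma 9 gives
$$d_i\le K\beta+\sum_{i'<i}2a_{i'}d_{i'},\qquad\text{and so}\qquad d_i\le K\beta\prod_{i'<i}(1+2a_{i'})\le K\beta .$$
Thus all cells of $B$ are within $K\beta$ of $\pi$ when the pointer enters $B$.

From then until the pointer enters $B_{\ell_1}(D)$, regular sets meeting $D$ come only from epoch $I$. For an ordinary level $\ell$ of an earlier epoch, $D$ and the pointer share an $(\ell+2)$-block. For a level of a later epoch, the pointer is outside the block containing $D$. By Lemmas 7(b) and 9, the profile of $D$ moves by at most $K\xi+K\beta\le K\xi$ during this period. ∎

### 4.7 Accounting for the Entropy

**Lemma 11.** *W.h.p., at all times, every cell lying entirely after the pointer has at least $7\delta s$ free variables.*

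*Proof.* Define the linear function
$$\mathcal H(\pi)=\sum_{q\in G}\pi(q)H(q)+\pi(*)H(\theta).$$
We bound the total decrease of $\mathcal H(\pi_D)$ caused by the drift.

*The cost of one ticket.* For every $q\in[0,1]$, the state produced by Set$(v,q)$ has expected $\mathcal H$-value at least $H(q)-\gamma2^{-J}/J$. Hence $\mathcal H(\mathbf e_{q_j}-R_j(\vec q))\le\kappa_j(\vec q)$, where
$$\kappa_j(\vec q)=H(q_j)-H(X_j\mid\Sigma,X_1,\dots,X_{j-1})+\gamma2^{-J}/J.$$
Each $\kappa_j$ is nonnegative, because $X_j$ has mean $q_j$. By the chain rule and Lemma 3,
$$\sum_{j=1}^J\kappa_j(\vec q)\le2^{-J}\bigl(h(b)+2\gamma\bigr).\tag{4}$$

*A common profile.* Fix an epoch $I=\{\ell_0,\dots,\ell_1-1\}$. It contributes nothing to $\Delta_D$ before the pointer enters $B_{\ell_0}(D)$. Let $\pi$ be the vector of Lemma 10 for this block, and let $K_1\xi$ be the error bound in that lemma. For $q\in G$ put $\pi^+(q)=\pi(q)+K_1\xi$, and let
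$$u_+=\sum_{q\in G}\pi^+(q),\qquad u_-=\sum_{q\in G}\pi(q)-K_1\xi .$$
Let $u$ be the largest multiple of $\xi$ not exceeding $(1-(J+1)/k)\,u_-$. By (G1) and (G2) we have $\sum_{q\in G}\pi(q)\ge\delta$. So $0<u\le1$ and $u_+/u\le1+K\xi$.

Let $\bar\kappa_j$ be the mean of $\kappa_j(\vec q)$ when the entries of $\vec q$ are independent with distribution $\pi^+/u_+$. These means also satisfy (4). Note that $u$ and the $\bar\kappa_j$ are the same for all levels of $I$.

*The cost of one level.* Let $\ell\in I$ be an ordinary level at which $D$ is not overloaded. Write $N=N_\ell$ and $z_\ell=z_\ell(D)$. Consider a step at which a regular set of level $\ell$ meets $D$. The trigger has just been assigned in $B_\ell(D)$, and the pointer lies in an $(\ell+2)$-block of $B_\ell(D)$ before that of $D$. Let $xN/k$ be the number of variables strictly between these two $(\ell+2)$-blocks.

Since $\ell+2\le\ell_1$, Lemma 10 applies to every cell of $B_\ell(D)$ after $B_{\ell+2}(t)$. Each such cell has at most $s\pi^+(q)$ free variables of bias $q$, and at least $su_-$ free variables in all. The lower bound gives $y\ge u(x+z_\ell)$, with $y$ as in Lemma 6.

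The variables of a regular set lie in distinct cells. Choosing these cells first and using $\kappa_j\geq0$, we get
$$\sum_{A\text{ regular},\ v_j\in D}\kappa_j(\vec q_A)\ \le\ s\,u_+^J\,\bar\kappa_j\,\frac{(xN/k)^{j-1}}{(j-1)!}\,\frac{(z_\ell N/k)^{J-j}}{(J-j)!}.$$
Multiply by $\lambda/s$, apply Lemma 6(a), and use $ux\le y-uz_\ell$. The contribution of level $\ell$ and position $j$ to $-\mathcal H(\Delta_D)$ is then at most
$$\Bigl(\frac{u_+}{u}\Bigr)^J2^J\bar\kappa_j\cdot k\alpha_\ell\,\phi_{u,J-j}(z_\ell)\cdot\frac kN\,\phi_{1,j-1}(y-uz_\ell).$$

Each assignment in $B_\ell(D)$ lowers $y$ by exactly $(k-J-1)/N$, and $y$ never increases. By (1), the sum of $\frac kN\phi_{1,j-1}(y-uz_\ell)$ over these steps is at most $\frac{k}{k-J-1}+o(1)\le1+\xi$. So level $\ell$ contributes in total at most
$$(1+K\xi)\sum_{j=1}^J2^J\bar\kappa_j\,k\alpha_\ell\,\phi_{u,J-j}(z_\ell(D)).$$

*Summing over levels.* Each $\phi_{u,J-j}$ is a test function. By Lemma 4(b) and (4), epoch $I$ contributes at most
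$$(1+K\xi)(\alpha_I+\xi^2)\bigl(h(b)+2\gamma\bigr).$$
The sum over the at most $\alpha/\xi+1$ epochs is at most $\alpha h(b)+2\gamma\alpha+K\xi$. Lemma 9 now gives
$$\mathcal H(\pi_D)\ge\ln2-\alpha h(b)-2\gamma\alpha-K\xi-K\beta\ge8\delta .$$
Assigned variables contribute at most $H(\theta)\le\delta$ to the left side, and each free variable contributes at most $1/s$. So at least $7\delta s$ variables of $D$ are free. ∎

### 4.8 Deducing the Main Theorems

**Theorem 3.** *Let $\alpha>0$ and let $b\in[0,1)$ be rational, with $\alpha h(b)<\ln2$. There are $\eta>0$ and $k_0$ such that the following holds for all fixed $k\ge k_0$, $c\ge k$, $L$, and loads satisfying (2). W.h.p., Algorithm 1 finishes in polynomial time on the Poisson formula and violates at most $b\alpha n+o(n)$ clauses. If $b=0$, it violates none.*

*Proof.* By Lemmas 8 and 11, w.h.p. none of (G1)–(G4) ever fails. The algorithm then finishes after $O(n)$ steps and moves, each taking polynomial time. For $b=0$, Lemma 5(b) completes the proof.

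For $b>0$, we first count tickets. In each block, each value of $U$ occurs after at most one assignment. By Lemma 6(a), the conditional expected numbers of full clauses sum to at most
$$\sum_\ell c^\ell\,2^J\rho_\ell\sum_{U=0}^{N_\ell-1}\binom UJ\binom{N_\ell-U-1}{k-J-1}=\sum_\ell c^\ell\,2^J\rho_\ell\binom{N_\ell}{k}\le2^J\alpha n.$$
By Lemma 1, w.h.p. at most $2^J\alpha n+o(n)$ tickets are opened.

Let $V$ be the sum, over the tickets opened so far, of the probability that the assignment $Z$ from Lemma 9 has the ticket's forbidden pattern. By Lemma 3, a new term has conditional mean
$$2^{-J}\sum_\sigma\nu_\sigma(\sigma)=b\,2^{-J}.$$
Existing terms are martingales, and as in Lemma 9 a move changes only $\log^{O(1)}n$ of them. So w.h.p. $V\le b\alpha n+o(n)$ throughout. At the end, $V$ bounds the number of violated clauses by Lemma 5(b). ∎

Our main result follows.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there are $\eta>0$ and $k_0$ such that the following holds. Fix $k\ge k_0$, $c\ge k$, $L$, $\vec p$ and $r$ with*
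$$r\le(1-\epsilon)\,2^k\ln2\qquad\text{and}\qquad rp_\ell\le\eta\,2^k/k\ \text{ for all }\ell .$$
*Then a polynomial-time algorithm, given the hierarchy, w.h.p. finds a satisfying assignment of a formula from $\widehat F_k(n,\lfloor rn\rfloor,c,\vec p)$. In particular, the second condition holds when $p_\ell=1/L$ and $L\ge k/\eta$.*

*Proof.* Apply Lemma 2 with $\alpha_\ell=(1+\epsilon)rp_\ell2^{-k}$. Then apply Theorem 3 with $b=0$ and $\alpha=(1-\epsilon^2)\ln2$, taking $\eta$ to be half the constant it provides. ∎

By Theorem 1(a), the constant $\ln2$ cannot be increased.

**Remark.** In the original community attachment model [11], the variables of a bridge clause lie in $k$ different communities. We could likewise require a clause of level $\ell<L-1$ to meet $k$ different $(\ell+1)$-blocks. This multiplies the probability of any clause by at most $(1-\binom k2/c)^{-1}$. The proof of Lemma 2 uses only upper bounds on these probabilities. So Theorem 4 also holds for that model when $c\ge k^2/\epsilon$, with adjusted $\eta$ and $k_0$.

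Above the threshold, the algorithm matches the first-moment bound for MAX-SAT. For uniform formulas that bound is known to be asymptotically tight by a nonconstructive argument [3].

**Theorem 5.** *For every $\alpha>\ln2$ and $\epsilon>0$ there are $\eta>0$ and $k_0$ such that the following holds. Fix $k\ge k_0$, $c\ge k$, $L$ and $\vec p$, let $r=\alpha2^k$, and suppose $rp_\ell\le\eta2^k/k$ for all $\ell$. Then a polynomial-time algorithm, given the hierarchy and a formula from $\widehat F_k(n,\lfloor rn\rfloor,c,\vec p)$, w.h.p. finds an assignment that violates at most $\epsilon n$ more clauses than an optimal one.*

For comparison, a random assignment violates about $\alpha n$ clauses.

*Proof.* Let $b_*\in(0,1)$ solve $\alpha h(b_*)=\ln2$. Choose rationals $0<b_-<b_*<b<1$ and a number $\alpha'>\alpha$ with $\alpha'h(b)<\ln2$ and $b\alpha'-b_-\alpha<\epsilon$. Apply Lemma 2 with $\alpha_\ell=\alpha'p_\ell$, and then Theorem 3 with $\alpha'$ and $b$. For small enough $\eta$, this w.h.p. gives an assignment violating at most $b\alpha'n+o(n)$ clauses. By Theorem 1(a), w.h.p. every assignment violates more than $b_-\alpha n$. ∎

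## 5 Discussion

For large $k$, a known hierarchy of communities makes random SAT tractable almost up to the satisfiability threshold, provided the clauses are spread over enough levels. Order $k$ levels suffice. If the barrier for uniform random $k$-SAT is real, order $k/\log k$ levels are necessary. We do not know which is the right order.

Modularity does not detect this effect. With all clauses at the top level, the formula is uniformly random. With all clauses at the bottom level, it is a disjoint union of uniformly random formulas and has modularity close to $1$. By Theorem 2, both extremes are as hard as the uniform problem, while an even mixture of many levels is easy. Mull, Fremont and Seshia [17] considered whether clauses between communities might make a formula easier, and showed that in their range of parameters refutations remain exponentially long. Theorem 1(b) extends that conclusion to our model. For finding solutions, however, moving clauses from inside the smallest communities to the levels above them is exactly what makes our algorithm work.

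Three limitations should be kept in mind. First, the algorithm is given the hierarchy. If the variables were randomly renamed, one could hope to recover most of it from the formula, but our proof does not cover errors in the recovery. Second, $k$ must be large and $n$ must be large compared with $c^L$, so the theorem says nothing about 3-SAT or about benchmarks of realistic size. Third, Algorithm 1 is not a conflict-driven clause learning solver, since it never learns a clause or backtracks.

The algorithm does share one habit with practical solvers: it concentrates its decisions in one community at a time, as the VSIDS branching heuristic has been observed to do [16]. It would be interesting to know whether a standard solver gains from depth in the same way. An experiment could test this by fixing the number of variables and the density, and varying only the number of levels over which the clauses are spread.
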